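# Linear Robust Nash Equilibrium Seeking in Large Networks with Dissipative Couplings: A Sharp $\log^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much bandwidth linear feedback needs in order to hold a networked game near its Nash equilibrium. The players' dynamics contain a disturbance of rate at most $D$ and an unknown nonlinear coupling that is dissipative and globally $L$-Lipschitz. First, we add logarithmically many leaky integrators to a Proportional-Integral (PI) extended state observer. For strongly monotone games on connected undirected graphs, the resulting distributed strategy of bandwidth $\sigma$ has ultimate error $O(D\sigma^{-2}\log^{3/2}(2+L/\sigma))$. Then we prove a matching lower bound for every linear time-invariant strategy, even a centralized one of arbitrary order, when the number of players is large enough in terms of $L/\sigma$. At fixed accuracy, the least bandwidth that serves all network sizes therefore grows like $(\log L)^{3/4}$. If the players use identical decoupled filters of bounded order, it grows at least like a power of $L$. The lower bounds do not cover nonlinear or time-varying feedback.

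## I. Introduction

Consensus-based Nash equilibrium seeking [2] was developed for players that control their action rates exactly. Physical players are also driven by disturbances and by unmodeled interactions. Ye [1] combined both effects into an extended state and proposed two observers for it. A PI observer gives an arbitrarily small ultimate error when only the disturbance is present. An observer based on the robust integral of the sign of the error also handles the coupling, with gains chosen to dominate its Jacobian. The remark after Theorem 2 of [1] suggests that a retuned PI observer might handle the coupling too.

Other seeking strategies use an internal model of the disturbance [3], [4], a linear parametrization of the uncertainty with a signum term [5], or a neural approximation [6]. The super-twisting strategy in [7] rejects bounded couplings in finite time, using a switching gain that grows linearly with their Jacobian bound. High-gain observers [8] likewise work by dominating the uncertainty.

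Many strong couplings, however, supply no energy. Examples are Coriolis forces, drag and diffusive exchange. Under constant disturbances, PI feedback regulates such systems without dominating them [9]. Under drifting disturbances, the integrator and the coupling form a slow resonance, and the error can be proportional to the coupling strength (Section VI). **We ask how much of this loss can be removed by a better linear observer.** To our knowledge, neither a polylogarithmic upper bound nor an unbounded lower bound for all linear strategies was known. The contributions are as follows.

1. A distributed strategy is designed whose ultimate error grows like $\log^{3/2}L$ at fixed bandwidth. The bound holds for all dissipative $L$-Lipschitz couplings, including nonlinear ones, and its constant is independent of the game and the network.
2. No linear time-invariant strategy improves on this order in large networks. This gives the least bandwidth up to absolute constants, both for dissipative and for general Lipschitz couplings.
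3. Identical decoupled filters of bounded order are shown to lose a power of $L$. This applies to the PI strategy of [1] in a symmetric two-player game.

Several tools are classical. Geometrically spaced poles are standard in fractional-order control [10], and comparing a trajectory with its time shifts underlies the multipliers of [11]. The lower bound combines a gain-phase tradeoff in the spirit of Bode [12] with the lacunary inputs used to disprove maximal regularity in the supremum norm [13]. Random subspaces are used as in [14].

Sections II and III fix the notation and the problem. Section IV states the results, Section V applies them to mobile sensors, and Section VI gives an example. The proofs follow the conclusions in Section VII.

## II. Preliminaries and Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The imaginary unit is $\mathrm i$, and $\mathbb H=\{s:\operatorname{Re}s>0\}$.

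The communication graph has weights $a_{ij}$ and Laplacian $\mathcal L$. If it is undirected and connected, then $\mathcal L\otimes I+\operatorname{diag}\{a_{ij}\}$ is positive definite [2].

An analytic function $W$ on $\mathbb H$ is *positive real* if $\operatorname{Re}W\ge0$ and $W$ is real on $(0,\infty)$. Such a function has a representation [15]
$$W(s)=\int_{[0,\infty]}\frac{s(1+\lambda^2)}{s^2+\lambda^2}\,d\nu(\lambda),\tag{1}$$
where $\nu$ is a nonnegative measure of mass $W(1)$ and the integrand equals $s$ at $\lambda=\infty$. It also satisfies the Schwarz–Pick inequality $(\operatorname{Re}s)|W'(s)|\le\operatorname{Re}W(s)$.

## III. Problem Formulation

There are $N\ge2$ players. Player $i$ has the cost $f_i(\mathbf x)$, and its action $x_i\in\mathbb R$ obeys
$$\dot x_i=u_i+g_i(\mathbf x)+d_i(t).\tag{2}$$
The vectors $g=(g_i)$ and $d=(d_i)$ are unknown. Fix $D>0$ and $0\le\mu\le L$.

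**Assumption 1.** The costs are $C^2$, and the pseudo-gradient $(\partial f_i/\partial x_i)_i$ is strongly monotone with constant $m_0>0$. The communication graph is undirected and connected.

The game then has a unique Nash equilibrium $\mathbf x^*$, which is the zero of the pseudo-gradient.

**Assumption 2.** The disturbance is $C^1$ and $\|\dot d(t)\|\le D$ for all $t$.

**Assumption 3.** The coupling is $C^1$, and at every point its Jacobian satisfies $\|g'\|\le L$ and $g'+g'^T\preceq2\mu I$.

We call the coupling *dissipative* when $\mu=0$. The case $\mu=L$ allows every $L$-Lipschitz $C^1$ coupling.

**Definition 1.** A strategy is *linear* if
$$u=-K(s)\mathbf x+u^0(t),$$
where $K$ is a proper real rational $N\times N$ matrix acting from zero initial state, and the continuous signal $u^0$ does not depend on $g$ or $d$. The strategy has *bandwidth $\sigma>0$* if $\|K(\sigma)\|\le\sigma$. Its *worst-case error* is
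$$\mathcal E=\sup\ \limsup_{t\to\infty}\|\mathbf x(t)-\mathbf x^*\|,$$
where the supremum is over $\mathbf x(0)$ and all $d,g$ satisfying Assumptions 2 and 3.

**Remark 1.** The signal $u^0$ may depend on the whole game, so a linear strategy may even know $\mathbf x^*$. For quadratic games, the PI strategy of [1] is linear, including its consensus protocol.

The bandwidth condition bounds the loop gain $K(s)/s$ at just one real point. It holds, for example, if the four matrices of a realization of $K$ have norm at most $\sigma/2$. A weak condition strengthens the lower bounds. Our design satisfies the stronger condition $\|K(s)\|\le|s|$ for all $\operatorname{Re}s\ge0$ with $|s|\ge\sigma$.

Throughout, we write
$$\Lambda=\ln(2+L/\sigma).$$

## IV. Main Results

We first present the strategy and then show that its error has the best possible order.

### A. Strategy design with a bank of leaky integrators

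Let $\beta=\sigma/5$, and let $n$ be the least integer with $n\ge10$ and $2^n\ge L/\beta$. Player $i$ applies
$$u_i=-\frac{\partial f_i}{\partial x_i}(\mathbf y_i)-\hat z_i,\qquad
\hat z_i=4\beta\zeta_i+\beta^2\Big(p_i+\frac1n\sum_{l=0}^{n-1}q_{il}\Big),\tag{3}$$
where $\zeta_i=x_i-\hat x_i$, $\mathbf y_i=(y_{ij})_j$, and
$$\begin{aligned}
\dot{\hat x}_i&=u_i+\hat z_i,\qquad \dot p_i=\zeta_i,\qquad \dot q_{il}=-2^{-l}\beta q_{il}+\zeta_i,\\
\dot y_{ij}&=-\theta\Big(\sum_{k=1}^Na_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-\hat x_j)\Big).
\end{aligned}\tag{4}$$

**Remark 2.** There are three changes from the PI strategy of [1]. The estimate $\hat z_i$ includes the proportional term, the players exchange $\hat x_j$ in place of $x_j$, and the states $q_{il}$ add damping at each of $n$ time scales.

The pair $(\hat{\mathbf x},\mathbf y)$ evolves independently of the measurements. Hence (3)–(4) is a linear strategy for every game, with $K=k(s)I$ and
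$$k(s)=4\beta+\frac{\beta^2}{s}+\frac{\beta^2}{n}\sum_{l=0}^{n-1}\frac1{s+2^{-l}\beta}.\tag{5}$$
It has bandwidth $\sigma$, whatever the value of $\theta$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\sigma\ge5\mu$. For every bounded set of initial values $(\hat{\mathbf x}(0),\mathbf y(0))$ there is a $\theta^*$, depending only on this set, the game and the graph, with the following property. For $\theta>\theta^*$ and arbitrary initial values of the other states, the strategy (3)–(4) gives*
$$\limsup_{t\to\infty}\|\mathbf x(t)-\mathbf x^*\|\le C\,\frac{D}{\sigma^2}\,\Lambda^{3/2}.$$

*Proof.* The proof is in Section VII-A.

### B. Lower bounds for linear strategies

**Theorem 2.** *Consider any linear strategy of bandwidth $\sigma$.*

1. *There is a number $N_0$, depending only on $L/\sigma$, such that $N\ge N_0$ implies*
$$\mathcal E\ge c\,\frac{D}{\sigma^2}\,\Lambda^{3/2}.$$
2. *If $K=k(s)I$, then for every $N\ge2$,*
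$$\mathcal E\ge c\,\frac{D}{\sigma^2}\,\Lambda\,\min\{N,\Lambda\}^{1/2}.$$
3. *If $\sigma\le\mu/2$, then $\mathcal E=\infty$.*

*Parts 1 and 2 remain true if only linear dissipative couplings are allowed.*

*Proof.* The proof is in Section VII-B.

**Remark 3.** The exponent has two sources. A bounded amount of damping must be shared among about $\Lambda$ octaves, so a typical octave admits a resonance of height about $\Lambda$. These resonances respond to different parts of the past. One disturbance can therefore excite them in turn, in orthogonal directions, which gives the further factor $\Lambda^{1/2}$. The number $N_0$ comes from a compactness argument and is not explicit.

Let $\sigma^*(\varepsilon)$ be the infimum of all $\sigma$ such that every game and graph satisfying Assumption 1, of any size, admit a linear strategy of bandwidth $\sigma$ with $\mathcal E\le\varepsilon$.

**Corollary 1.** *With $\sigma_0=\sqrt{D/\varepsilon}$,*
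$$\sigma^*(\varepsilon)\asymp\mu+\sigma_0\ln^{3/4}(2+L/\sigma_0).$$

*Proof.* The upper bound follows from Theorem 1, since $\Lambda\le\ln(2+L/\sigma_0)$ for $\sigma\ge\sigma_0$.

For the lower bound, put $v=\sigma/\sigma_0$ and $A=L/\sigma_0$. Theorem 2 forces $\sigma>\mu/2$ and $v\ge c\ln^{3/4}(2+A/v)$. If $v\le\sqrt A$, then $\ln(2+A/v)\ge\frac12\ln(2+A)$. Otherwise $v\ge\max\{c,\sqrt A\}$. In both cases $v\ge c\ln^{3/4}(2+A)$. ∎

The next result shows that the order of the filter (5) has to grow with $L$.

**Theorem 3.** *Consider a linear strategy of bandwidth $\sigma$ with $K=k(s)I$, where $k$ has degree at most $r$. Even if only linear dissipative couplings are allowed,*
$$\mathcal E\ge c_r\,\frac{D}{\sigma^2}\Big(\frac L\sigma\Big)^{1/(2r+3)},$$
*where $c_r>0$ depends only on $r$.*

*Proof.* The proof is in Section VII-C.

**Remark 4.** Take two players with $f_i=x_i^2/2$ and equal gains. In the PI strategy of [1], the input $u_1$ is generated from $x_1$ by the four states $y_{11},y_{21},\hat x_1,\hat z_1$, and $u_2$ is generated symmetrically. Theorem 3 applies with $r=4$. At fixed accuracy, every such tuning needs a bandwidth that grows at least like a power of $L$.

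## V. Application to Mobile Sensor Networks

In the connectivity control game of [1], sensor $i$ has position $x_i\in\mathbb R^2$ and cost
$$f_i=x_i^Tr_{ii}x_i+x_i^Tr_i+b_i+\sum_{j}c_{ij}\|x_i-x_j\|^2 .$$
Here $c_{ij}\ge0$, and $r_{ii}$ is symmetric, positive definite and strictly diagonally dominant. A natural unmodeled term is a converging and rotating ambient flow,
$$g_i(\mathbf x)=-\begin{pmatrix}\alpha_i&-\Omega_i\\ \Omega_i&\alpha_i\end{pmatrix}x_i,\qquad \alpha_i\ge0,\quad \alpha_i^2+\Omega_i^2\le L^2.\tag{6}$$

**Corollary 2.** *For this game on a connected undirected graph, Theorem 1 holds under Assumptions 2 and 3, with (3)–(4) applied to each coordinate. Conversely, if $N\ge\Lambda$, every linear strategy of bandwidth $\sigma$ with $K=k(s)I_{2N}$ has $\mathcal E\ge cD\sigma^{-2}\Lambda^{3/2}$, even if only the flows (6) are allowed.*

*Proof.* The pseudo-gradient is $\mathcal R(\mathbf x-\mathbf x^*)$, where $\mathcal R$ is strictly diagonally dominant with positive diagonal. As in [1], choose $\Gamma\succ0$ with $\Gamma\mathcal R+\mathcal R^T\Gamma\succ0$. Replace $\|\xi\|^2$ by $\xi^T\Gamma\xi$ in Step 1 of Section VII-A. The remaining steps do not involve the game. For the converse, use Section VII-B with $m=N$ and $P=I_{2N}$. The couplings constructed there have the form (6). ∎

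## VI. A Numerical Example

The following values are computed in closed form. Take $\beta=D=1$ and $L=2^{20}$, and identify the plane of one sensor with $\mathbb C$. Let $g(x)=-\mathrm i\Omega x$ with $|\Omega|\le L$, and let $\dot d=e^{\mathrm i\omega t}$ with $\omega>0$. The steady error has amplitude
$$\frac1{\omega\,|\mathrm i\omega+k(\mathrm i\omega)+\mathrm i\Omega|}.$$

For the PI filter $k=4+2/s$, choose $\Omega=L$ and $\omega$ with $2/\omega-\omega=L$. The amplitude is $1/(4\omega)\ge L/8=131072$.

The filter (5), with $n=20$, has the same proportional gain and the same total integrator gain. Its amplitude is at most $85$ for all such $\Omega$ and $\omega$:

- For $\omega\ge1$, the denominator is at least $4$.
- For $2^{-21}\le\omega\le1$, some $2^{-l}$ is within a factor $4$ of $\omega$, so $\omega\operatorname{Re}k(\mathrm i\omega)\ge4/(17n)=1/85$.
- For $\omega<2^{-21}$, the imaginary part shows that the denominator is at least $1-\omega^2-\omega L>0.49$.

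## VII. Conclusions

For linear strategies in large networks, the expansion rate $\mu$ of an unmodeled coupling costs bandwidth linearly, while its Lipschitz constant costs only a factor $(\log L)^{3/4}$. A PI observer with a bank of leaky integrators attains this limit. We have not determined whether nonlinear or time-varying feedback of comparable gain can do better, or whether the exponent $3/2$ is optimal for a fixed number of players.

### A. Proof of Theorem 1

**Step 1: Reduction.** Put $\xi=\hat{\mathbf x}-\mathbf x^*$ and $\eta=\mathbf y-\mathbf 1\otimes\hat{\mathbf x}$. These states follow the disturbance-free algorithm of [2]. On a ball about the origin containing their initial values,
$$\tfrac12\tfrac{d}{dt}(\|\xi\|^2+\|\eta\|^2)\le-m_0\|\xi\|^2-\theta l_1\|\eta\|^2+l_2\|\eta\|(\|\xi\|+\|\eta\|),$$
with $l_1,l_2>0$ independent of $\theta$. For large $\theta$, the ball is invariant and $\hat{\mathbf x}\to\mathbf x^*$.

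Rescale time and amplitude so that $\beta=D=1$. Then $\mu\le1$ and $L\le2^n$. The map $\kappa(\zeta)=\zeta-g(\mathbf x^*+\zeta)$ is monotone and $(L+1)$-Lipschitz. Stack the players' variables into vectors $\zeta,p,q_l\in\mathbb R^N$. Up to an additional input of norm at most $L\|\xi\|\to0$, they satisfy
$$\dot\zeta=-3\zeta-\kappa(\zeta)-p-\frac1n\sum_lq_l+d,\qquad \dot p=\zeta,\qquad \dot q_l=-2^{-l}q_l+\zeta.\tag{7}$$
For $\chi=(\zeta,p,q_0,\dots,q_{n-1})$, define
$$|\chi|_*^2=\|\zeta\|^2+\|p\|^2+\frac1n\sum_l\|q_l\|^2,\qquad Q(\chi)=\|\zeta\|^2+\frac1n\sum_l2^{-l}\|q_l\|^2 .$$

Consider (7) with $\kappa(\zeta)$ replaced by $H(t)\zeta$, where $H+H^T\succeq0$ and $\|H\|\le L+1$. For zero input,
$$\tfrac d{dt}|\chi|_*^2\le-2Q,\qquad \tfrac d{dt}\zeta^Tp\le-\tfrac12\|p\|^2+C_{L,n}Q.$$
Thus $|\chi|_*^2+\epsilon\zeta^Tp$ is a strict quadratic Lyapunov function for small $\epsilon>0$, and this linear system is uniformly exponentially stable.

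Differences of solutions of (7) satisfy such a system. The vanishing additional input therefore has a vanishing effect, and we omit it. The derivative $\dot\chi$ also satisfies such a system, with input $\dot d$, so it is bounded. In particular,
$$X=\limsup\|\zeta\|=\limsup\|\dot p\|<\infty.$$
It remains to prove $X\le Cn^{3/2}$.

**Step 2: Energy at one time scale.** For $0\le j\le n+10$, set
$$E_j(t)=4^{-j}|\chi(t)-\chi(t-2^j)|_*^2,\qquad B_j=\limsup_{t\to\infty}E_j(t)<\infty .$$
Fix $j\le n+9$. Write $\tau=2^j$, $\Delta F(t)=F(t)-F(t-\tau)$ and $\bar F=\Delta F/\tau$. From now on, $Q(t)$ means $Q(\bar\chi(t))$. We have $\|\bar d\|\le1$ and $\|\dot{\bar d}\|\le2/\tau$. Monotonicity of $\kappa$ gives
$$\dot E_j\le-2Q+2\bar\zeta^T\bar d .$$

Let $a=\min\{j,n-1\}$, so that $2^{-10}\tau\le2^a\le\tau$, and define $V=E_j-2\bar q_a^T\bar d$. Since $\dot{\bar q}_a=-2^{-a}\bar q_a+\bar\zeta$,
$$\dot V\le-2Q+6\cdot2^{-a}\|\bar q_a\|\le-Q+9n2^{-a}\le-Q+Cn/\tau.\tag{8}$$
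Moreover,
$$|V-E_j|\le2\sqrt{nE_j}\le E_j/n+n^2.\tag{9}$$

**Step 3: Comparison of adjacent scales.** The parallelogram law gives
$$\tfrac12\big(E_j(t)+E_j(t-\tau)\big)=E_{j+1}(t)+\tfrac14|\Delta\bar\chi(t)|_*^2.\tag{10}$$
Put $\tilde Q(t)=Q(t)+Q(t-\tau)+\tau^{-1}\int_{t-\tau}^tQ$. We claim that
$$|\Delta\bar\chi|_*^2\le C_1n\tau\tilde Q\tag{11}$$
for an absolute constant $C_1\ge1$.

The component $\bar\zeta$ and the components $\bar q_l$ with $l\le j$ contribute at most $2\tau\tilde Q$. For the others we use the identity
$$\Delta\bar p=\Delta\bar q_l+2^{-l}\int_{t-\tau}^t\bar q_l ,$$
which holds for every $l$. Taking $l=a$ and using $\|\bar q_a\|^2\le n\tau Q$ yields $\|\Delta\bar p\|^2\le Cn\tau\tilde Q$. For $l>j$, the identity and the Cauchy–Schwarz inequality yield
$$\|\Delta\bar q_l\|^2\le2\|\Delta\bar p\|^2+2\int_{t-\tau}^t2^{-l}\|\bar q_l\|^2.$$
Summing with weights $1/n$ proves (11).

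Set $\gamma=1/(2C_1n\tau)$ and define the average
$$\mathcal MF(t)=\gamma\int_{2\tau}^te^{-\gamma(t-t')}F(t')\,dt'.$$
In the rest of this step we omit terms that vanish as $t\to\infty$. For bounded $F\ge0$ and $0\le v\le\tau$, the average of $F(\cdot-v)$ is $\mathcal MF(t-v)$, and
$$\tfrac12\mathcal MF(t-v)\le\mathcal MF(t)\le\mathcal MF(t-v)+\gamma\tau\limsup F .$$
The first inequality gives $\mathcal M\tilde Q\le5\mathcal MQ$. The second, together with (10) and (11), then gives
$$\mathcal ME_j\le B_{j+1}+\mathcal MQ/\gamma+B_j/n .$$
Integration by parts gives $\mathcal M\dot V=\gamma(V-\mathcal MV)$, so (8) implies
$$V\le\mathcal MV-\mathcal MQ/\gamma+Cn^2 .$$
Combine the last two inequalities, applying (9) to both $V$ and $\mathcal MV$. The terms $\mathcal MQ/\gamma$ cancel, leaving
$$(1-3/n)B_j\le B_{j+1}+Cn^2.$$
For $n\ge10$ we have $(1-3/n)^{-(n+10)}\le0.7^{-20}<36^2$. Iterating over $j$ yields
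$$\sqrt{B_0}\le36\sqrt{B_{n+10}}+Cn^{3/2}.\tag{12}$$

**Step 4: The two extreme scales.** From (7), $\limsup\|q_l\|\le2^lX$ and $\limsup\|\dot q_l\|\le2X$. Differentiating the first equation of (7) and using monotonicity gives $\limsup\|\dot\zeta\|\le X+\frac13$.

Since $p(t)-p(t-1)=\int_{t-1}^t\zeta$, it follows that $X\le\sqrt{B_0}+\frac12(X+\frac13)$. Hence
$$X\le2\sqrt{B_0}+\tfrac13.\tag{13}$$

Now take $\tau=2^{n+10}$. Solving the first equation of (7) for $p$ gives
$$\limsup\|\Delta p\|\le\tau+\tfrac23+(2L+10)X+2^{n+1}X/n .$$
Also $\limsup\|\Delta\zeta\|\le2X$ and $\limsup\frac1n\sum_l\|\Delta q_l\|^2\le4^{n+1}X^2/(3n)$. Therefore
$$\sqrt{B_{n+10}}\le2+2^{-10}X\Big(\frac{2L+12}{2^n}+\frac2n+\frac2{\sqrt{3n}}\Big)\le2+\frac X{300}.$$
With (12) and (13), this gives $X\le\frac{72}{300}X+Cn^{3/2}$. Since $X$ is finite, $X\le Cn^{3/2}$. Undoing the scaling and using $n\le C\Lambda$ completes the proof. ∎

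### B. Proof of Theorem 2

Rescale so that $\sigma=D=1$, and suppose that $\mathcal E<\infty$.

**Step 1: Consequences of a finite error.** Let $g(\mathbf x)=-H\mathbf x$ be admissible, and let $d(0)=0$. Half the difference of the solutions for $d$ and $-d$ is the zero-state response to $\dot d$ of
$$\mathbf G_H(s)=s^{-1}(sI+K(s)+H)^{-1}.$$
This response is ultimately bounded by $\mathcal E$ whenever $\|\dot d\|\le1$. Hence $\mathbf G_H$ is stable, and its impulse response $\mathsf G_H$ is integrable.

For every continuous real $w$ with $\|w\|\le1$,
$$\Big\|\int_0^\infty\mathsf G_H(t)w(t)\,dt\Big\|\le\mathcal E.\tag{14}$$
To see this, take for $\dot d$ longer and longer time-reversed initial pieces of $w$, joined by linear interpolation. For complex $w$, (14) holds with $2\mathcal E$. In particular, $\|\mathbf G_H(s)\|\le2\mathcal E$ for $\operatorname{Re}s\ge0$.

If $\mu\ge2$, then $H=-(I+K(1))$ is admissible and gives $\mathbf G_H$ a pole at $s=1$. This contradiction proves part 3.

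Call $s_1,\dots,s_m\in\mathbb H$ *separated* if their real parts $\gamma_j$ differ pairwise by factors of at least $2$. For such points and orthonormal $v_j\in\mathbb C^N$, take $w(t)=\sum_j\gamma_jte^{-s_jt}v_j$. Then
$$\|w(t)\|^2\le\sum_j\min\{(\gamma_jt)^2,(\gamma_jt)^{-2}\}\le4,$$
so (14) gives
$$\Big\|\sum_j\gamma_j\mathbf G_H'(s_j)v_j\Big\|\le4\mathcal E.\tag{15}$$

**Step 2: Reduction to a scalar function.** Let $\mathcal H=\{h\in\mathbb C:\operatorname{Re}h\ge0,\ |h|\le L\}$. We use the following lemma, which is proved in Step 3.

**Lemma 1.** *Let $\psi$ be analytic on $\mathbb H$ and real on $(0,\infty)$, with $\psi(1)\ge\frac12$. Put $G_h(s)=\psi(s)/\big(s(1+h\psi(s))\big)$. Suppose that:*

*(a) for each $h\in\mathcal H$, we have $1+h\psi\ne0$ and $|G_h|\le M$ on $\mathbb H$;*

*(b) $\sum_j|\gamma_jG_{h_j}'(s_j)|^2\le M^2$ for every separated family of at most $m$ points and all $h_j\in\mathcal H$.*

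*Then $M\ge c\Lambda\min\{m,\Lambda\}^{1/2}$.*

Given $h_1,\dots,h_m\in\mathcal H$, let $H_0$ be block diagonal with blocks
$$\begin{pmatrix}\operatorname{Re}h_j&-\operatorname{Im}h_j\\ \operatorname{Im}h_j&\operatorname{Re}h_j\end{pmatrix}.$$
It has orthonormal eigenvectors $v_j$ with eigenvalues $h_j$. For any real $N\times2m$ matrix $P$ with orthonormal columns, $H=PH_0P^T$ defines an admissible dissipative coupling.

If $K=kI$, put $\psi=1/(s+k)$ and $m=\lfloor N/2\rfloor$. Then $\mathbf G_HPv_j=G_{h_j}Pv_j$. Step 1 gives (a) and (b) with $M=4\mathcal E$, and $|k(1)|\le1$ gives $\psi(1)\ge\frac12$. This proves part 2.

For part 1, fix $L$ and put $m=\lceil\Lambda\rceil$. Suppose that strategies with error at most $\mathcal E_0$ exist for arbitrarily large $N$. Set $Y_N=(sI+K_N)^{-1}$ and $\psi_N=\operatorname{tr}Y_N/N$. Step 1 with $H=0$ gives $\|Y_N(s)\|\le2\mathcal E_0|s|$ on $\mathbb H$.

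For real $w$ and $v=(I+K_N(1))w$, the bound $\|K_N(1)\|\le1$ gives $v^Tw\ge\frac12\|v\|^2$. Hence $\psi_N(1)\ge\frac12$.

Let $P$ consist of $2m$ columns of a uniformly random orthogonal matrix. For any complex matrix $A$, each diagonal entry of $P^TAP$ has mean $\operatorname{tr}A/N$ and variance at most $2\|A\|^2/N$. Each off-diagonal entry has second moment at most $\|A\|^2/(N-1)$. We can therefore choose $P_N$ such that
$$\sum_{l\ge1}2^{-l}\big\|(P_N^TY_NP_N-\psi_NI)(1+1/l)\big\|^2\to0 .$$
By Montel's theorem and the identity theorem, along a subsequence $\psi_N\to\psi$ and $P_N^TY_NP_N\to\psi I$ locally uniformly on $\mathbb H$. The limit $\psi$ is real on $(0,\infty)$, and $\psi(1)\ge\frac12$.

Now fix any $H_0$ as above. Put $H=P_NH_0P_N^T$ and $F_N=P_N^T\mathbf G_HP_N$. The resolvent identity gives
$$(I+P_N^TY_NP_NH_0)\,sF_N=P_N^TY_NP_N .$$
Since $\|F_N\|\le2\mathcal E_0$, a further subsequence converges locally uniformly to some $F$ with $(I+\psi H_0)sF=\psi I$. This equation makes $I+\psi H_0$ invertible where $\psi\neq0$, and invertibility is obvious where $\psi=0$. Thus $Fv_j=G_{h_j}v_j$, which gives (a).

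Derivatives also converge, so (15) gives (b), with $M=4\mathcal E_0$. Lemma 1 now yields $\mathcal E_0\ge c\Lambda^{3/2}$. Half of this value can therefore be attained for only finitely many $N$, which proves part 1.

**Step 3: Proof of Lemma 1.** We have $M\ge|G_0(1)|\ge\frac12$. We may thus assume that $L$ exceeds a large absolute constant and that $M\le\Lambda^2$. All $o(\cdot)$ terms below are uniform as $L\to\infty$.

*A positive real function.* If $\operatorname{Re}\psi(s)\le0$ and $|\psi(s)|\ge1/L$, then $h=-1/\psi(s)$ violates (a). Hence $\operatorname{Re}\psi>-1/L$, and
$$W=\frac1{\psi+2/L}\tag{16}$$
is positive real. Its measure $\nu$ in (1) has mass at most $2$.

At $t=1/L$, the bound $\psi(t)\le Mt$ and (1) give
$$\frac1{5M}\le tW(t)\le2\nu([0,L^{-1/8}])+4L^{-7/4}.$$
Therefore $\nu([0,L^{-1/8}])\ge1/(20M)$.

*A long interval of small mass.* For integers $a\ge0$, put $t_a=L^{-(1-2^{-a})/8}$ and $\rho_a=\nu([0,t_a])$. Since every $\rho_a\ge1/(20M)$, there is a first $a$ with $\rho_{a+1}\ge\rho_a/8$. For this $a$, we have $\rho_a\le2\cdot8^{-a}$ and hence $8^a\le40\Lambda^2$.

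Divide $(t_{a+1},t_a]$ into $7000$ intervals of equal logarithmic length, and let $(\lambda_1,\lambda_2]$ be one of least mass. Put $\rho=\nu([0,\lambda_1])$ and $T=\ln(\lambda_2/\lambda_1)$. Then
$$\nu((\lambda_1,\lambda_2])\le\frac{\rho}{1000},\qquad \frac1{20\Lambda^2}\le\rho\le2\cdot8^{-a},\qquad T\asymp2^{-a}\Lambda\ge c\Lambda^{1/3}.\tag{17}$$

Let $W_1$ be the part of (1) coming from $(\lambda_1,\lambda_2]$. On the annulus $\frac12\lambda_1e^{T/3}\le|s|\le2\lambda_2e^{-T/3}$, the rest of the integral is analytic and satisfies
$$W(s)-W_1(s)=\rho/s+O(e^{-2T/3}/|s|).\tag{18}$$
By (17), $e^{-2T/3}=o(\rho/T)$.

*Many weakly damped frequencies.* Consider the ray $s=\gamma+\mathrm i\omega$ with $\gamma=\omega/T$. For $\lambda\in(\lambda_1,\lambda_2]$, the real part of the integrand in (1) is at most
$$\frac{2\gamma}{\gamma^2+(\omega-\lambda)^2}.$$
Its integral over $\lambda/2\le\omega\le2\lambda$ is at most $8\pi$. Elsewhere it is at most $8/(T\omega)$. Consequently,
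$$\int_{\lambda_1}^{\lambda_2}\omega\operatorname{Re}W_1(s)\,\frac{d\omega}{\omega}\le\frac{(8\pi+8)\rho}{1000}<\frac{\rho}{24}.$$

Put $b=\rho/(T\omega)$. By Markov's inequality, $\operatorname{Re}W_1\le b/4$ outside a set of logarithmic measure $T/6$. The interval $[\lambda_1e^{T/3},\lambda_2e^{-T/3}]$ has logarithmic length $T/3$. It therefore contains at least $T/9$ frequencies that satisfy this inequality and differ pairwise by factors of at least $2$. The corresponding points $s$ are separated.

*A resonance at each frequency.* Fix one of these points. The Schwarz–Pick inequality gives $\gamma|W_1'|\le b/4$. Both $\operatorname{Re}(\rho/s)$ and $\gamma|(\rho/s)'|$ equal $(1+o(1))b$. By (18) and Cauchy's estimate,
$$(1-o(1))b\le\operatorname{Re}W\le(\tfrac54+o(1))b,\qquad \gamma|W'|\ge(\tfrac34-o(1))b .$$

Also $|W|\le C/\gamma\le C\Lambda L^{1/8}$ and $b\ge c\Lambda^{-3}$. Thus $Z=1/\psi=W/(1-2W/L)$ satisfies $Z=W+o(b)$ and $Z'=(1+o(1))W'$ at this point. It follows that
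$$0<\operatorname{Re}Z\le2b,\qquad \gamma|Z'|\ge b/2,\qquad |Z|\le L.$$

Choose the constant $h=-\mathrm i\operatorname{Im}Z(s)\in\mathcal H$. Since $G_h=1/(s(Z+h))$,
$$\gamma|G_h'(s)|\ge\frac1{|s|\operatorname{Re}Z}\Big(\frac{\gamma|Z'|}{\operatorname{Re}Z}-\frac\gamma{|s|}\Big)\ge\frac1{4\omega b}\Big(\frac14-\frac1T\Big)\ge\frac{T}{32\rho}.$$
Finally, (b) and (17) give
$$M\ge\frac{T}{32\rho}\min\{m,T/9\}^{1/2}\ge c\,8^a2^{-3a/2}\Lambda\min\{m,\Lambda\}^{1/2}.$$
Since $8^a2^{-3a/2}\ge1$, this proves the lemma and the theorem. ∎

### C. Proof of Theorem 3

Rescale so that $\sigma=D=1$, and assume $\mathcal E<\infty$. Put $\psi=1/(s+k)$, $M=4\mathcal E$ and $A=L^{1/(2r+3)}$. By Section VII-B, $M\ge\frac12$, and condition (a) holds on the closed right half-plane. We may assume $A\ge16$.

Define $W$ by (16). It is positive real and bounded by $L$. Fix $\omega\in[1/L,1]$ and distinguish two cases.

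- If $|\psi(\mathrm i\omega)|<1/L$, then $\operatorname{Re}W(\mathrm i\omega)\ge L/9$.
- Otherwise $Z=1/\psi(\mathrm i\omega)$ satisfies $|Z|\le L$ and $\operatorname{Re}Z>0$. Condition (a) with $h=-\mathrm i\operatorname{Im}Z$ gives $\operatorname{Re}Z\ge1/(M\omega)$. Since $|\psi+2/L|\le3|\psi|$, we have $\operatorname{Re}W(\mathrm i\omega)\ge\operatorname{Re}Z/9$.

These two cases and the Poisson formula at $s=1$ give
$$\omega\operatorname{Re}W(\mathrm i\omega)\ge\frac1{18M}\ \text{ on }[1/L,1],\qquad \int_0^1\operatorname{Re}W(\mathrm i\omega)\,d\omega\le\pi W(1)\le2\pi.\tag{19}$$

The function $\operatorname{Re}W(\mathrm i\omega)$ is rational in $\omega^2$, with at most $2r+2$ zeros and poles $z$ in that variable. Hence some interval $(\lambda,A\lambda)\subset[1/L,1]$ contains none of the numbers $\sqrt{|z|}$.

On $[2\lambda,A\lambda/2]$, each factor $|\omega^2-z|$ is within a factor $4/3$ of $\omega^2$ throughout, or of $|z|$ throughout. So $\omega\operatorname{Re}W(\mathrm i\omega)$ is comparable there to a multiple of an odd, and hence nonzero, power of $\omega$. The comparison constants depend only on $r$.

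Apply the first inequality of (19) at the end of the interval where this power is smallest. It gives $\omega\operatorname{Re}W(\mathrm i\omega)\ge c_rA/M$ on the octave at the other end. The second inequality of (19) then gives $M\ge c_rA$, after decreasing $c_r$. ∎
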